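# A ONE-SUPERMARTINGALE PROOF FOR ONLINE NEWTON LEARNING UNDER NON-I.I.D. DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymous (2027) proved almost-sure log-determinant bounds on the prediction and estimation errors of a projected Newton algorithm for multi-output nonlinear regression. The regressors may be dependent and need not be exciting, and the noise needs only a conditional moment of order above two. We give a short, self-contained proof of these results at full strength. Earlier proofs of such bounds split the error into several martingales and apply a limit theorem to each. We keep the error increment whole and stop one bounded supermartingale, using no martingale convergence theorem, strong law, or Kronecker lemma. The same argument weakens the condition on the gains and gives a finite-sample bound valid at all times simultaneously.

## 1 INTRODUCTION

An online learner often receives data that depend on its own past predictions, so that neither independence nor persistent excitation can be assumed. A natural goal is then to bound its error by the log-determinant of the information it has collected. Anonymous (2027), called the *source paper* below, achieves this for a Newton-type algorithm with vector outputs and general losses. Our subject is the proof of that result.

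The established method comes from system identification. Lai and Wei (1982) analyzed least squares through a quadratic Lyapunov function and martingale limit theory. Later proofs sum the Lyapunov recursion and treat its linear and quadratic noise terms separately, usually with the weighted martingale estimate of Chen and Guo (1991). Zhang and Zhang (2025) and the source paper both proceed this way, and martingale limit theorems remain central in recent work on adaptive control (Zhang et al., 2026; Z. Liu, 2026).

Shorter arguments are available under other hypotheses or for other conclusions. The regret analysis of Hazan et al. (2007) needs bounded gradients. The exponential supermartingale of Abbasi-Yadkori et al. (2011) needs sub-Gaussian noise. The theorem of Robbins and Siegmund (1971) gives quick proofs from second moments, as in Y. Liu et al. (2026), but second moments do not imply the estimation bound considered here (Example 2).

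Our method comes from line-crossing inequalities. Dubins and Savage (1965) bounded the probability that a martingale ever exceeds a linear function of its accumulated variance; see also Hajek (2009), and Kallenberg (1975) and Khan (2009) for $L_p$ versions. Truncated negative powers are standard test functions in proofs of transience (Menshikov et al., 2016). Letting negative drift pay for variance is familiar in online learning (Kakade and Tewari, 2008). Our Lemma 2 is a variant of these ideas. What we add is an application that handles the whole Newton recursion at once:

- We prove both theorems of the source paper with one stopped supermartingale. Its supermartingale property follows from Bernoulli's inequality.
- We replace the source paper's three-term gain condition by a weaker one, $\gamma\delta>\beta_2\kappa$, where $\kappa$ is a curvature ratio.
- We obtain a time-uniform probability bound with no additional work.

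Sections 2 and 3 recall the setting and the algorithm, and Section 4 states the guarantees. Section 5 compares the proofs, and Section 6 concludes. The complete proof is Appendix A together with Lemma 2 in Appendix B.

## 2 PROBLEM SETUP

### 2.1 Models and Assumptions

The model and assumptions are those of the source paper, except that we write $R$ for the parameter radius. Observations follow

$$y_{k+1}=g(\Theta^{*\top}\phi_k,e_{k+1})\in\mathcal Y\subset\mathbb R^m,\qquad k\ge0,$$

with regressor $\phi_k\in\mathbb R^d$, noise $e_{k+1}$, and unknown $\Theta^*\in\mathbb R^{d\times m}$. Put $\mathcal F_k=\sigma(\phi_0,e_1,\phi_1,\dots,e_k,\phi_k)$ and $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. The norm $\|\cdot\|$ is Euclidean or spectral, $\|\cdot\|_F$ is the Frobenius norm, and $\|Y\|_Q^2=\operatorname{tr}(Y^\top QY)$. Predictions are scored by a loss $L(y,x)\ge0$.

**Assumption 1.** *For all $k$ and $x$, the map $z\mapsto\mathbb E_kL(g(x,e_{k+1}),z)$ has a unique minimizer $f(x)$ in $\mathcal Y$.*

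As in the source paper, $f$ is a fixed function. Given an estimate $\hat\Theta_k$, define

$$\hat y_{k+1}=f(\hat\Theta_k^\top\phi_k),\qquad J_k(\Theta)=L\big(f(\Theta^{*\top}\phi_k),f(\Theta^\top\phi_k)\big),$$

$$\psi_k=\nabla_xL\big(f(\Theta^{*\top}\phi_k),\hat y_{k+1}\big),\qquad w_{k+1}=\nabla_xL(y_{k+1},\hat y_{k+1})-\psi_k .$$

**Assumption 2.** *The sequence $w_k$ is adapted, $\mathbb E_kw_{k+1}=0$, and $\mathbb E_k\|w_{k+1}\|^\alpha\le\sigma^2$ for constants $\alpha>2$ and $\sigma^2<\infty$.*

**Assumption 3.** *For some $\delta>0$ and $c_1,c_2\ge0$, all $k$, and all $\|\Theta\|_F\le R$,*

$$\operatorname{tr}\big(\nabla J_k(\Theta)^\top(\Theta-\Theta^*)\big)\ge\delta J_k(\Theta),\tag{1}$$

*and $\|\nabla_xL(f(\Theta^{*\top}\phi_k),f(\Theta^\top\phi_k))\|^2\le c_1J_k(\Theta)+c_2$.*

**Assumption 4.** *Almost surely $\|\phi_k\|\le N$ for all $k$, and $\|\Theta^*\|_F\le R$.*

**Assumption 5.** *The function $f$ is $C^1$. For $\|x\|\le NR$, its Jacobian is symmetric and satisfies $m_fI\preceq J_f(x)\preceq M_fI$, where $m_f>0$.*

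**Assumption 6.** *The loss is $C^2$ in $x$ and vanishes exactly when $x=y$. If $\|u\|,\|v\|\le NR$ and $x$ lies on the segment from $f(u)$ to $f(v)$, then $m_LI\preceq\nabla_{xx}^2L(f(u),x)\preceq M_LI$, where $m_L>0$.*

We will not use the second part of Assumption 3. Throughout,

$$\underline h=m_Lm_f^2,\qquad \bar h=M_LM_f^2,\qquad \kappa=\bar h/\underline h,\qquad p=\min\{\alpha/2,\,2\}\in(1,2].$$

### 2.2 Examples

The source paper applies these assumptions to linear, saturated, and softmax models. Two linear examples suffice for our comparisons.

**Example 1 (Linear regression).** Take $y_{k+1}=\Theta^{*\top}\phi_k+e_{k+1}$ with martingale difference noise, and $L(y,x)=\frac12\|y-x\|^2$. Then $f(x)=x$, $w_k=-e_k$, $\delta=2$, and $\kappa=1$.

**Example 2 (Finite variance only).** In Example 1, let $d=m=R=1$, $\phi_k=1$, and $\Theta^*=0$. Let the $e_k$ be independent, equal to $\pm s_k$ with probability $1/(2s_k^2)$ each, and zero otherwise. Here $s_k^2=k\log k\log\log k$ for $k\ge16$, and $s_k=1$ for $k<16$. All assumptions hold if $\alpha=2$ is allowed, yet the conclusion of Theorem 2 fails almost surely. This is verified in Appendix B.

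## 3 ONLINE NEWTON LEARNING METHOD

The source paper's algorithm takes gains $\beta_1>\beta_2>0$ and $\gamma>0$. It starts from $P_0=I_d$ and a fixed $\hat\Theta_0$ with $\|\hat\Theta_0\|_F\le R$. With $J_{f,k}=J_f(\hat\Theta_k^\top\phi_k)$, it computes

$$h_k=\lambda_{\min}\big(J_{f,k}^\top\nabla^2_{xx}L(\hat y_{k+1},\hat y_{k+1})J_{f,k}\big),\qquad a_k=(1+\beta_1h_k\phi_k^\top P_k\phi_k)^{-1},$$

$$P_{k+1}=P_k-\beta_2a_kh_kP_k\phi_k\phi_k^\top P_k,\tag{2}$$

$$\hat\Theta_{k+1}=\Pi_{k+1}\big\{\hat\Theta_k-\gamma a_kP_k\phi_k(\psi_k+w_{k+1})^\top J_{f,k}\big\}.\tag{3}$$

Here $\Pi_{k+1}$ projects onto $\{\|\Theta\|_F\le R\}$ in the norm $\|\cdot\|_{P_{k+1}^{-1}}$. The source paper requires

$$\frac{2\gamma\delta}{1+(\beta_1-\beta_2)\bar hN^2}-\frac{2c_1\gamma^2M_f^2}{\beta_1\underline h}\Big(\frac14+\frac{\beta_2}{\beta_1}\Big)-2\beta_2\kappa>0.\tag{4}$$

The left side is at most $2\gamma\delta-2\beta_2\kappa$, so (4) implies the only condition we need:

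$$\gamma\delta>\beta_2\kappa.\tag{5}$$

To put the update in standard Newton form, set

$$\zeta_k=\frac1{1+(\beta_1-\beta_2)h_k\phi_k^\top P_k\phi_k},\qquad \mu_k=\beta_2h_k\zeta_k,\qquad z_{k+1}=\gamma\zeta_kJ_{f,k}^\top(\psi_k+w_{k+1}).$$

Multiplying (2) by $\phi_k$ gives $\zeta_kP_{k+1}\phi_k=a_kP_k\phi_k$, and hence $P_{k+1}(P_k^{-1}+\mu_k\phi_k\phi_k^\top)=I$. Thus (2) and (3) become

$$P_{k+1}^{-1}=P_k^{-1}+\mu_k\phi_k\phi_k^\top,\qquad \hat\Theta_{k+1}=\Pi_{k+1}\{\hat\Theta_k-P_{k+1}\phi_kz_{k+1}^\top\}.\tag{6}$$

Assumptions 4–6 give $\underline h\le h_k\le\bar h$. By induction, $0\prec P_k\preceq I$ and $\underline\zeta\le\zeta_k\le1$, where $\underline\zeta=(1+(\beta_1-\beta_2)\bar hN^2)^{-1}$. Finally, write

$$\tilde\Theta_k=\Theta^*-\hat\Theta_k,\qquad V_k=\|\tilde\Theta_k\|^2_{P_k^{-1}}.$$

## 4 THEORETICAL GUARANTEES

The following statements are the results of the source paper, with the same numbering. Each holds under Assumptions 1–6 and (5), and therefore under the original condition (4).

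**Theorem 1 (Cumulative prediction error).** *Almost surely,*

$$\sum_{k=0}^nJ_k(\hat\Theta_k)=O\big(1+\log\det P_{n+1}^{-1}\big).$$

**Corollary 1 (Average prediction error).** *Almost surely, $\frac1{n+1}\sum_{k=0}^nJ_k(\hat\Theta_k)=O(\log n/n)$.*

**Theorem 2 (Parameter estimation).** *Almost surely,*

$$\|\tilde\Theta_n\|^2=O\left(\frac{1+\log\det P_n^{-1}}{\lambda_{\min}(P_n^{-1})}\right).$$

**Corollary 2 (Strong consistency).** *If the ratio in Theorem 2 tends to zero almost surely, then $\hat\Theta_n\to\Theta^*$ almost surely.*

**Remark 1.** Condition (5) is strictly weaker than (4). In Example 1 with $N=\gamma=\beta_2=1$ and $\beta_1=3$, it holds, while the left side of (4) is at most $4/3-2<0$. Lemma 1 in Appendix A gives a finite-sample form of both theorems.

## 5 COMPARISON WITH EARLIER PROOFS

The most direct earlier proofs we know for bounds of this strength follow the scheme of the source paper and of Zhang and Zhang (2025). We retain its deterministic ingredients: the function $V_k$, a Taylor bound on the loss, and the telescoping determinant. The simplification lies mainly in the probabilistic part.

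| Task | Source paper | This paper |
|---|---|---|
| Squared gradient | Split into signal and noise, with a separate estimate for the signal | Left whole |
| Linear noise term | Chen–Guo estimate, then absorption of an $o(\sum J_k)$ term | Part of a single increment |
| Quadratic noise term | Centering, then a second use of the Chen–Guo estimate | Part of the same increment |
| Martingale limit theorems | Cited | None |
| Conclusion | Almost-sure order | Probability bound at all times, hence the almost-sure order |

The standard proof of the Chen–Guo estimate itself combines the local convergence theorem of Chow (1965), an Abel–Dini series estimate, and Kronecker's lemma. Here the scalar inequality (13) and one stopping time replace that whole chain.

The two noise terms can be treated together because we measure an increment $t$ by

$$\rho(t)=\min\{t^2,|t|^p\}.$$

The increment has size at most a constant times $\max\{Z,Z^2\}$, where $Z$ grows linearly with the noise. Since $\rho(\max\{Z,Z^2\})=\max\{Z^2,Z^{2p}\}$, only moments supplied by Assumption 2 appear.

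## 6 CONCLUSION

Both guarantees for online Newton learning follow from one fact: the negative drift of a compensated error increment dominates its size as measured by $\rho$. Bernoulli's inequality turns this fact into a bounded supermartingale. Like the source paper, we use bounded regressors and uniform curvature. We have not tried to optimize the constants or the tail exponent in the finite-sample bound.

## A PROOFS OF THE MAIN RESULTS

**Lemma 1.** *Suppose Assumptions 1–6 and (5) hold. There are $c,C,\lambda>0$, depending only on the gains and the constants in the assumptions, such that for every $b\ge0$, with probability at least $1-(1+\lambda b)^{1-p}$,*

$$V_n+c\sum_{k<n}J_k(\hat\Theta_k)\le V_0+b+C\log\det P_n^{-1}\qquad\text{for all }n\ge0.\tag{7}$$

**Proof.** Abbreviate $J_k=J_k(\hat\Theta_k)$, and define the $\mathcal F_k$-measurable quantities

$$u_k=\tilde\Theta_k^\top\phi_k,\qquad q_k=\phi_k^\top P_{k+1}\phi_k,\qquad D_k=J_k+q_k.$$

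*Bounds from the assumptions.* Let $s=f(\Theta^{*\top}\phi_k)$. Integrating $J_f$ along a segment gives $m_f\|u_k\|\le\|s-\hat y_{k+1}\|\le M_f\|u_k\|$. Also $\nabla_xL(s,s)=0$, because $v\mapsto L(s,f(v))$ is minimized at $\Theta^{*\top}\phi_k$, where $J_f$ is invertible. Taylor's formula therefore gives

$$\tfrac12\underline h\|u_k\|^2\le J_k\le\tfrac12\bar h\|u_k\|^2,\qquad \|\psi_k\|\le M_LM_f\|u_k\|.\tag{8}$$

Since $\|u_k\|\le2NR$, $q_k\le N^2$, and $2p\le\alpha$, there is a constant $M\ge1$ with

$$D_k\le M,\qquad \mathbb E_k(1+\|z_{k+1}\|)^{2p}\le M.\tag{9}$$

*The increment.* Put $c=\underline\zeta(\gamma\delta-\beta_2\kappa)>0$ and

$$\xi_{k+1}=\mu_k\|u_k\|^2+2u_k^\top z_{k+1}+q_k\|z_{k+1}\|^2+cJ_k-(M+c)q_k.$$

The projection is nonexpansive and fixes $\Theta^*$. Expanding the square with (6) gives

$$V_{k+1}\le\|\tilde\Theta_k+P_{k+1}\phi_kz_{k+1}^\top\|^2_{P_{k+1}^{-1}}=V_k+\xi_{k+1}-cJ_k+(M+c)q_k.\tag{10}$$

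*Its drift.* As $\nabla J_k(\hat\Theta_k)=\phi_k\psi_k^\top J_{f,k}$, inequality (1) gives $\mathbb E_k[u_k^\top z_{k+1}]\le-\gamma\delta\zeta_kJ_k$. By (8), $\mu_k\|u_k\|^2\le2\beta_2\kappa\zeta_kJ_k$. So the first two terms of $\xi_{k+1}$ together have conditional mean at most $-2cJ_k$. By (9), the third has conditional mean at most $Mq_k$. Hence

$$\mathbb E_k\xi_{k+1}\le-cD_k.\tag{11}$$

*Its size.* Let $Z=\sqrt{D_k}\,(1+\|z_{k+1}\|)$. By (8), $|2u_k^\top z_{k+1}|$ is at most a constant times $Z$. Every other term of $\xi_{k+1}$ is at most a constant times $Z^2$ in absolute value. Thus $|\xi_{k+1}|\le K\max\{Z,Z^2\}$ for a constant $K\ge1$, and in particular $\xi_{k+1}$ is integrable. With $\rho(t)=\min\{t^2,|t|^p\}$, (9) and (11) give

$$\mathbb E_k\rho(\xi_{k+1})\le K^2\,\mathbb E_k\max\{Z^2,Z^{2p}\}\le K^2M^2D_k\le-\frac{K^2M^2}{c}\,\mathbb E_k\xi_{k+1}.\tag{12}$$

*Summation.* By (12) and Lemma 2 below, with probability at least $1-(1+\lambda b)^{1-p}$, every partial sum of the $\xi_k$ is at most $b$. On this event, summing (10) yields

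$$V_n+c\sum_{k<n}J_k\le V_0+b+(M+c)\sum_{k<n}q_k\qquad\text{for all }n.$$

Finally, (6) gives $\det P_k^{-1}/\det P_{k+1}^{-1}=1-\mu_kq_k\le e^{-\mu_kq_k}$, so $\sum_{k<n}\mu_kq_k\le\log\det P_n^{-1}$. Since $\mu_k\ge\beta_2\underline h\,\underline\zeta$, this proves (7) with $C=(M+c)/(\beta_2\underline h\,\underline\zeta)$. ∎

**Proof of Theorems 1–2 and Corollaries 1–2.** Letting $b\to\infty$ shows that almost every path satisfies (7) for some finite $b$. Dropping $V_n$ gives Theorem 1. Dropping the sum and using $V_n\ge\lambda_{\min}(P_n^{-1})\|\tilde\Theta_n\|^2$ gives Theorem 2 and Corollary 2. Corollary 1 follows because (6) gives $\log\det P_n^{-1}\le d\log(1+n\beta_2\bar hN^2)$. ∎

## B AUXILIARY RESULT AND VERIFICATION OF EXAMPLE 2

The next lemma is of Dubins–Savage type. For $p=2$ it is a form of their inequality, up to the value of $\lambda$.

**Lemma 2.** *Let $1<p\le2$, $B>0$, and $\rho(t)=\min\{t^2,|t|^p\}$. Let $\xi_1,\xi_2,\dots$ be adapted and integrable, with $\mathbb E_k\rho(\xi_{k+1})\le-B\,\mathbb E_k\xi_{k+1}$ for all $k$. Then there is $\lambda=\lambda(p,B)>0$ such that $S_n=\xi_1+\dots+\xi_n$ satisfies*

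$$\mathbb P\Big(\sup_nS_n>b\Big)\le(1+\lambda b)^{1-p}\qquad\text{for all }b\ge0.$$

**Proof.** Let $F(x)=\max\{x,1\}^{1-p}\in(0,1]$. We claim that for $x\ge1$ and all real $t$,

$$F(x-t)\le F(x)+x^{-p}\big((p-1)t+4\rho(t)\big).\tag{13}$$

If $t>x/2$, then $2t>1$ and $4\rho(t)\ge\rho(2t)=(2t)^p>x^p$, so the right side exceeds $1$.

Otherwise $y=x-t\ge\max\{1/2,|t|\}$, so $t^2/y\le\min\{2t^2,|t|\}\le2\rho(t)$. Bernoulli's inequality for the exponent $p-1\in(0,1]$ gives

$$F(y)\le x^{1-p}\Big(1+\frac ty\Big)^{p-1}\le x^{1-p}\Big(1+(p-1)\frac ty\Big)=F(x)+(p-1)x^{-p}\Big(t+\frac{t^2}y\Big).$$

This proves (13).

Choose $\lambda\in(0,1]$ with $4B\lambda^{p-1}\le p-1$. Put $X_n=1+\lambda(b-S_n)$ and $\tau=\inf\{n:S_n>b\}$. On $\{\tau>k\}$ we have $X_k\ge1$. Applying (13) with $t=\lambda\xi_{k+1}$, and using $\rho(\lambda\xi_{k+1})\le\lambda^p\rho(\xi_{k+1})$, we get

$$\mathbb E_kF(X_{k+1})\le F(X_k)+(p-1)\lambda X_k^{-p}\,\mathbb E_k\big[\xi_{k+1}+\rho(\xi_{k+1})/B\big]\le F(X_k).$$

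So $F(X_{n\wedge\tau})$ is a bounded positive supermartingale, and it equals $1$ on $\{\tau\le n\}$. Therefore

$$\mathbb P(\tau\le n)\le\mathbb EF(X_{n\wedge\tau})\le F(X_0)=(1+\lambda b)^{1-p}.$$

Let $n\to\infty$. ∎

**Verification of Example 2.** This example is not used in the proofs above. By (6), $P_k^{-1}$ is of exact order $k$, and

$$\hat\Theta_{k+1}=\Pi_{k+1}\{(1-\eta_k)\hat\Theta_k+\eta_ke_{k+1}\},$$

where $\eta_k=\gamma\zeta_kP_{k+1}$ is of exact order $1/k$. On any path satisfying the conclusion of Theorem 2, $\hat\Theta_k=O(\sqrt{\log k/k})$. The projection is then eventually inactive, and solving for the noise gives $e_{k+1}=O(\sqrt{k\log k})$.

However, $\sum_ks_k^{-2}=\infty$, so the second Borel–Cantelli lemma shows that almost surely $|e_k|=\sqrt{k\log k\log\log k}$ infinitely often. The conclusion of Theorem 2 therefore fails almost surely. ∎
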